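# Is a Random MLP Sufficient for Multiplication? A Phase Transition for Frozen MLPs with Bounded Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Noci, Khodak and Li compare transformers in which one component stays at its random initialization. They give an expressivity theorem for frozen queries and keys, and study frozen MLPs by experiment. We ask how much expressivity survives when the MLPs are frozen. Our measure is the number of independent multiplications that a model of width $n$ can approximate to arbitrary accuracy, which is of order $n$ for a trained MLP.

Suppose that the input occupies one token, the normalization gains stay bounded, and the depth, number of heads and context length are fixed. For frozen SwiGLU MLPs with $\rho n\ge n$ neurons, the answer is almost surely $\Theta(n)$ if $\rho<5/2$ and $\Theta(\sqrt n)$ if $\rho>5/2$, even though attention is fully trainable. The common ratios $4$ and $8/3$ both lie on the weak side.

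The restrictions on gains and input are necessary. Unbounded gains restore $\Theta(n)$. So does repeating the input over a constant number of tokens, which gives a provable case of attention and MLPs collaborating. Our method also shows that the real border subrank of a generic $n\times n\times n$ tensor of rank at most $\rho n$ falls from $\Theta(n)$ to $\Theta(\sqrt n)$ as $\rho$ crosses $3$.

## 1 Introduction

Freezing one part of a transformer is a direct way to ask what that part contributes. Dong et al. [1] do this for attention and for the MLPs. Their Frozen-QK model remains competitive, and they support this with a universal approximation theorem. In their Frozen-MLP model, memorization falls from 2.98 to 1.13 bits per trainable parameter. They conclude that MLPs carry most of this ability, in collaboration with attention.

These findings leave open how large the cost of freezing an MLP can be. There is reason to expect a constant factor. The model keeps $\Theta(n^2)$ trainable parameters per layer, and these can steer any chosen signal into a frozen neuron. The difficulty is that the other neurons also respond, and their outputs land in the same residual stream.

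We study this difficulty on the operation that a gated MLP is built for, coordinatewise multiplication. All results concern approximation to arbitrary accuracy with real weights. Our contributions are as follows.

- **A quadratic width lower bound.** Above expansion ratio $5/2$, a depth-$L$ Frozen-MLP model with bounded gains needs width $\Omega(s^2/L^5)$ to perform $s$ multiplications within a single token. No other weight needs to be bounded, and a short trainable prompt does not help (Theorem 4.1).
- **Sharpness.** Width $O(s^2)$ always suffices, and below ratio $5/2$ width $O(s)$ suffices (Theorem 4.2). Adding frozen neurons can therefore make a model polynomially weaker.
- **Saturation.** If the gains may diverge, width $O(s)$ suffices at every ratio (Theorem 4.3). Dong et al. do not list the gains among the frozen weights, so for their model the lower bound says that the gains must diverge.
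- **Collaboration.** On a repeated input, with ratio above $5/2$, unit gains and a fixed number of heads, attention alone performs $O(1)$ multiplications and the frozen MLPs alone perform $O(\sqrt n)$. Together they perform $\Theta(n)$ (Theorem 4.4).
- **Tensors of linear rank.** The $\sqrt n$ law for the subrank and border subrank of generic tensors [2, 3] already holds, over the reals, at rank $(3+\varepsilon)n$. The constant $3$ is sharp (Theorem 5.1).

## 2 Models Specification

We use the decoder-only Llama architecture [4] studied in [1]. It has width $n$, $L$ blocks, $H$ heads of dimension $n/H\ge2$, and context length $m$. For a fixed $\epsilon_0>0$, let $N(h)=h/\sqrt{|h|^2/n+\epsilon_0}$. Block $\ell$ applies

$$h\leftarrow h+\mathrm{Attn}_\ell(\gamma'_\ell\odot N(h)),\qquad h\leftarrow h+\mathrm{MLP}_\ell(\gamma_\ell\odot N(h)).$$

Attention is causal softmax attention with concatenated heads, with or without rotary embeddings. Omitting the layer index, the MLP is

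$$\mathrm{MLP}(z)=\sum_{a=1}^r d_a f_a(z),\qquad f_a(z)=\phi(g_a\cdot z)\,(u_a\cdot z),\qquad g_a,u_a,d_a\in\mathbb R^n .$$

We call $\rho=r/n$ the *expansion ratio* and assume $\rho\ge1$ throughout. Dong et al. use $\rho=4$, and Llama uses about $8/3$.

**Frozen-MLP.** All entries of $g_a,u_a,d_a$, in all layers, are independent Gaussians and are never trained. Every other parameter may be any real number and may depend on the frozen weights. We call $\gamma_1,\dots,\gamma_L$ the *gains*. "Almost surely" refers to the frozen weights.

**Gates.** We treat two gates from [5], each with its critical ratio $\rho_*$:

- SwiGLU: $\phi(z)=z/(1+e^{-z})$, with $\rho_*=5/2$.
- Bilinear: $\phi(z)=z$, with $\rho_*=2$.

## 3 Tasks

**Squaring.** The target is

$$\mathrm{Sq}(x)=(x_1^2,\dots,x_s^2),\qquad x\in[-1,1]^s .$$

Since $4xy=(x+y)^2-(x-y)^2$, counting squares and counting products agree up to a factor of two.

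**Input formats.** Position $i$ starts from a trainable vector $p_i$. In the *single-token* format, $Ex$ is added at the last position, where $E$ is a trainable matrix. The first $m-1$ positions then form a prompt. In the *repeated* format, $Ex$ is added at every position. In both formats the output is a trainable affine function of the final state at the last position.

**Capacity.** The *capacity* is the largest $s$ for which $\mathrm{Sq}$ is a uniform limit of networks with the given sizes and frozen weights. The *bounded-gain capacity* also requires the gains to stay bounded along the approximating sequence.

Capacity is at most $n$, since the outputs lie in an affine space of dimension at most $n$. One trained MLP attains $n-1$ with unit gains (Appendix B).

## 4 Results

**Wide frozen MLPs perform only about $\sqrt n$ multiplications.**

> **Theorem 4.1 (Square-root barrier).** Let $\rho>\rho_*$. There is a constant $C_\rho$ such that, almost surely, the single-token bounded-gain capacity is at most
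> $$C_\rho\left(L^{5/2}\sqrt n+LH(m-1)\right).$$
> For the bilinear gate this holds without a bound on the gains.

The case $m=1$ also bounds any causal model that must square every token of a sequence, because the first position sees only itself.

Appendix A contains the proof. An approximating network must have nearly the right Hessian at some point. Apart from terms of low slice rank, this Hessian is a sum of frozen Hessians composed with linear maps. Those maps may be unbounded and arbitrarily ill-conditioned, so we first find subspaces on which all of them are multiples of isometries. We then pass to a limit, and a dimension count rules out the resulting exact identity.

**The threshold and the exponent of $n$ are sharp.**

> **Theorem 4.2 (Matching constructions).** For either gate and every $\rho\ge1$, the single-token bounded-gain capacity is almost surely at least
> $$\max\left\{\sqrt{2n}-3,\ \ \tfrac13(\rho_*-\rho)\,n-2\right\}.$$
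> One block suffices.

**Saturated gates remove the barrier.**

> **Theorem 4.3 (Unbounded gains).** For SwiGLU and every $\rho\ge1$, the single-token capacity is almost surely at least $\lfloor n/3\rfloor$. One block suffices.

**Attention and frozen MLPs together exceed what either achieves alone.**

> **Theorem 4.4 (Collaboration).** Consider SwiGLU in the repeated format. Let $k$ be the least odd integer with $k\ge2\rho+1$, and let $m=2^k$, $L=2$ and $H\ge2$. If $n$ is large enough in terms of $\rho$, then almost surely the capacity with all gains equal to one is at least $\lfloor n/(2k)\rfloor$.
>
> If the MLP sublayers are removed, the capacity is at most $4LHm^2$. If instead the attention sublayers are removed and $\rho>5/2$, the bounded-gain capacity is almost surely $O_\rho(\sqrt n)$.

The construction evaluates one frozen MLP at the vertices of a $k$-dimensional box. Each unwanted neuron is constant along one edge direction. Attention forms the alternating sum over the vertices, which cancels all of these neurons. At $\rho=4$, this gives $\lfloor n/18\rfloor$ squares from 512 positions. Appendices B–D prove Theorems 4.2–4.4.

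| MLP | Input | Gains | Capacity |
|---|---|---|---|
| Trained | single token | one | $\Theta(n)$ |
| Frozen, $\rho<5/2$ | single token | bounded | $\Theta(n)$ |
| Frozen, $\rho>5/2$ | single token | bounded | $\Theta(\sqrt n)$ |
| Frozen | single token | unbounded | $\Theta(n)$ |
| Frozen, sizes as in Theorem 4.4 | repeated | one | $\Theta(n)$ |
| None | repeated | – | $O(1)$ |

*Table 1: SwiGLU capacity as $n\to\infty$, with $\rho,L,H,m$ fixed.*

## 5 Discussion

**Where $5/2$ comes from.** There are three ways to remove a neuron's second-order contribution.

1. The input subspace can be orthogonal to $g_a$. This handles about $n$ neurons.
2. The readout can be orthogonal to $d_a$. This handles about $n$ more.
3. The operating point $b$ can satisfy $\phi'(g_a\cdot b)=0$ and $u_a\cdot b=0$. This takes two equations per neuron and handles $n/2$ more. It is unavailable for the bilinear gate.

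Theorem 4.1 says that once these options run out, no cancellation among the remaining neurons, within or across layers, achieves more than order $\sqrt n$ at fixed depth.

**Relation to random transformers.** Zhong and Andreas [6] train only the embedding and unembedding, and observe that computation concentrates in low-dimensional subspaces. Dong et al. explain this through representation collapse with depth. The gains of a random transformer are frozen, so Theorem 4.1 applies to it on real-valued single-token inputs. It identifies a separate restriction that is already present at depth one.

**Relation to subrank.** The real *subrank* of a bilinear map $T$ is the largest $s$ such that $C^\top T(Av,Bw)=(v_iw_i)_{i\le s}$ for some real matrices $A,B,C$. The *border subrank* allows limits of such maps.

> **Theorem 5.1 (Generic tensors of linear rank).** Let $T(v,w)=\sum_{a=1}^{\rho n}d_a(g_a\cdot v)(u_a\cdot w)$, with independent Gaussian vectors in $\mathbb R^n$. Almost surely, the real subrank and border subrank of $T$ are both $\Theta_\rho(n)$ if $1\le\rho<3$, and both $\Theta_\rho(\sqrt n)$ if $\rho>3$.

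The proof is in Appendix E.

## 6 Related work

**Frozen components.** Giannou et al. [7] simulate ReLU networks by tuning only the normalization layers of larger random networks. Liu, Andoni and Hsu [8] show that sufficiently wide random transformers without normalization simulate smaller ones through their embeddings, including models with gated MLPs. Their lower bound is for attention-only models and for simulations that match the target's attention matrices. Ours concerns one explicit function, allows normalization and trainable attention, and does not restrict how the function is computed.

**Subrank.** The closest mathematical results are by Derksen, Makam and Zuiddam [2] and by Biaggi, Chang, Draisma and Rupniewski [3]. They show that generic tensors over algebraically closed fields have subrank and border subrank $\Theta(\sqrt n)$. The exact generic subrank is found in [9], and the symmetric case is treated in [10]. These upper bounds count dimensions in the space of all tensors, or all symmetric tensors. Tensors of linear rank form a null set there, so the bounds do not apply to an MLP. We keep the incidence-counting strategy of [2, 3], but count in the space of neuron weights. The main new steps are Lemma A.3 and the treatment of limits across several layers.

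**Borrowed techniques.** Reducing a computation to its quadratic part goes back to Strassen [11]. Our thin maps are a form of slice rank [12]. Orthogonalizing and then applying Tverberg's theorem is the method that Knill, Laflamme and Viola [13] use to construct quantum codes. Obtaining products by rescaling a smooth network appears in [14]. Annihilating ridge functions by finite differences is classical [15].

## 7 Conclusion

On a single token with bounded gains and fixed depth, freezing a SwiGLU MLP costs a constant factor in width for multiplication below expansion ratio $5/2$, and a quadratic blowup above it. The blowup comes from neurons that cannot be silenced. Saturation can suppress them, and attention can cancel them when it has several copies of the input.

**Limitations and future work.** The lower bound excludes arbitrarily accurate approximation, but gives no explicit error floor. Its constant is large, so it does not explain measurements at the widths used in [1]. We do not address training dynamics or finite vocabularies. The behavior at $\rho=\rho_*$, the optimal exponent of $L$, and the least number of copies needed for collaboration remain open.

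# Appendix

## A Proof of Theorem 4.1

We use three published facts.

- **Uniform finiteness** [16; 17, Ch. 3]. Let $S\subset\mathbb R^d\times\mathbb R$ be defined by a first-order formula using $+,\times,<,\exp$ and real constants. Then for some $N_0$, every fiber $S_\theta\subset\mathbb R$ has at most $N_0$ connected components.
- **Tverberg's theorem** [18]. Any $(d+1)(t-1)+1$ points of $\mathbb R^d$ can be split into $t$ parts whose convex hulls have a common point.
- **Semialgebraic dimension** [17, Ch. 4]. Projections do not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. A set of dimension $D$ has a coordinate projection to $\mathbb R^D$ whose image has interior. Sets of positive codimension are null.

The quadratic Taylor term of an MLP at a point $b$ is

$$T(b)[w]=\sum_{a=1}^r d_a\,(g_a\cdot w)\big(\xi_a\,u_a\cdot w+\zeta_a\,g_a\cdot w\big),\tag{A.1}$$

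where $\xi_a=\phi'(g_a\cdot b)$ and $\zeta_a=\frac12\phi''(g_a\cdot b)(u_a\cdot b)$. Call neuron $a$ *live* if $(\xi_a,\zeta_a)\neq(0,0)$.

Set

$$\Delta=(\rho-\rho_*)n,\qquad t=\left\lceil \frac{8r\sqrt{rL}}{\Delta}\right\rceil,\qquad K=(2L+1)(t-1)+1,$$

$$\kappa=4L+2LH(m-1),\qquad s=2\kappa+3LK .$$

Since $K\le3Lt$ and $t\le 9r\sqrt{rL}/\Delta$, we have $s=O_\rho(L^{5/2}\sqrt n+LH(m-1))$. If $s>\Delta/4$, the theorem follows from the trivial bound $n<4s/(\rho-\rho_*)$.

So assume $s\le\Delta/4$. A network for more than $s$ squares restricts to one for $s$ squares. It therefore suffices to show that, almost surely, no sequence of networks $F_k$ with bounded gains converges uniformly to $\mathrm{Sq}$ on $[-1,1]^s$. Suppose that one does.

### A.1 From values to Hessians

**Lemma A.1.** *There are points $x^{(k)}$ such that $\frac12D^2F_k(x^{(k)})\to\mathrm{Sq}$ as quadratic maps.*

*Proof.* Let $G$ be a coordinate of $F_k-\mathrm{Sq}$, let $v\ne0$ be a fixed direction, and let $\eta>0$. Networks and their derivatives are definable with $\exp$, jointly in the input and the parameters. So on each line $\tau\mapsto x+\tau v$ through the open cube, the set where $|\partial_v^2G|>\eta$ consists of at most $N_0$ intervals. Here $N_0$ does not depend on $k$, $x$ or $\eta$.

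On such an interval of length $\lambda$, the second derivative has constant sign. The second difference at the endpoints and midpoint gives $\eta\lambda^2/4\le4\|G\|_\infty$. By Fubini's theorem, the volume of $\{|\partial_v^2G|>\eta\}$ tends to zero as $k\to\infty$.

Apply this to every output coordinate and to the directions $e_i+e_j$, $i\le j$, which determine the Hessian. For large $k$, some point avoids all of these finitely many sets. Now let $\eta\to0$ slowly. ∎

### A.2 Removing attention and normalization

Call a quadratic map $Q$ *$\kappa$-thin* if there are subspaces $X,Y$ with $\operatorname{codim}X+\operatorname{codim}Y\le\kappa$ and $\langle y,Q(v)\rangle=0$ for all $v\in X$, $y\in Y$. Thinness is subadditive, and is preserved by composing with linear maps on either side.

Let $\pi$ be a smooth scalar function and $y$ an affine map. The Hessian of $\pi y$ is

$$D^2\pi[w,w]\,y+2(D\pi\,w)(Dy\,w).$$

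It is 2-thin, since the first term lies on a line and the second vanishes on a hyperplane.

The normalization $N$ has this form. An attention head with weights $\pi_j$ and values $v_j$ outputs $v_m+\sum_{j<m}\pi_j(v_j-v_m)$. This is an affine map plus $m-1$ terms of the same form.

By causality, only the last position depends on $x$. By the chain rule, the Hessian of a composition is the sum of the Hessians of its steps, each composed with linear maps on both sides. There are $2L$ normalizations and $LH$ heads, so

$$\tfrac12D^2F_k(x^{(k)})[v,v]=\sum_{\ell=1}^LC_\ell^\top T_\ell(b_\ell)[A_\ell v]+(\text{a }\kappa\text{-thin map}).$$

Here $A_\ell,C_\ell\in\mathbb R^{n\times s}$, and $b_\ell$ is the input of the $\ell$-th MLP. All of these depend on $k$.

Since $|N(h)|\le\sqrt n$ and the gains are bounded, the $b_\ell$ stay in a compact set. This is our only use of the gain bound. For the bilinear gate, $T_\ell$ does not depend on $b_\ell$, so we may put $b_\ell=0$. In both cases $|T_\ell(b_\ell)[w]|\le M|w|^2$ with $M$ independent of $k$.

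We obtain $\eta_k\to0$ and subspaces $X_0,Y_0$ of total codimension at most $\kappa$ such that, for $v\in X_0$ and $y\in Y_0$,

$$\Big|\langle y,\mathrm{Sq}(v)\rangle-\sum_\ell\langle C_\ell y,T_\ell(b_\ell)[A_\ell v]\rangle\Big|\le\eta_k|y||v|^2.\tag{A.2}$$

### A.3 Passing to an exact identity

**Lemma A.2.** *If $X,Y\subset\mathbb R^s$ are subspaces with $2\operatorname{codim}X+\operatorname{codim}Y<s$, then there are $x\in X$ and $y\in Y$ with $|x|=1$, $|y|\le\sqrt s$ and $\langle y,\mathrm{Sq}(x)\rangle=1$.*

*Proof.* An extreme point $y$ of $Y\cap[-1,1]^s$ has at least $\dim Y$ coordinates equal to $\pm1$. After replacing $y$ by $-y$ if necessary, at least $\frac12\dim Y>\operatorname{codim}X$ of them equal $1$. Take a unit vector of $X$ supported on those coordinates. ∎

Fix $k$. Apply the lemma $K$ times to obtain pairs $(x_j,y_j)\in X_0\times Y_0$ that also satisfy

$$\langle A_\ell x_j,A_\ell x_{j'}\rangle=\langle C_\ell y_j,C_\ell y_{j'}\rangle=0\qquad\text{for all }\ell\text{ and all }j'<j.$$

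Each earlier pair imposes at most $L$ linear conditions on each side. The lemma applies because $2\kappa+3L(K-1)<s$.

Apply Tverberg's theorem to the $K$ points $(|A_\ell x_j|^2,|C_\ell y_j|^2)_{\ell\le L}\in\mathbb R^{2L}$. It gives parts $I_1,\dots,I_t$, weights $\lambda_j\ge0$ summing to one on each part, and numbers $\sigma_\ell,\tau_\ell\ge0$ such that, for all $i$ and $\ell$,

$$\sum_{j\in I_i}\lambda_j|A_\ell x_j|^2=\sigma_\ell^2,\qquad\sum_{j\in I_i}\lambda_j|C_\ell y_j|^2=\tau_\ell^2 .$$

Let $\mathsf X,\mathsf Y\in\mathbb R^{s\times t}$ have $i$-th columns $\sum_{j\in I_i}\sqrt{\lambda_j}\,x_j$ and $\sum_{j\in I_i}\sqrt{\lambda_j}\,y_j$. These matrices are bounded independently of $k$. By the orthogonality above,

$$|A_\ell\mathsf Xv|=\sigma_\ell|v|,\qquad|C_\ell\mathsf Yv|=\tau_\ell|v|\qquad\text{for all }v\in\mathbb R^t.$$

Put $\mu=\max_\ell\sigma_\ell^2\tau_\ell$. Some $j$ has $\lambda_j\ge1/K$. For this $j$, (A.2) gives

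$$1\le M\sum_\ell|A_\ell x_j|^2|C_\ell y_j|+\eta_k\sqrt s\le MLK^{3/2}\mu+\eta_k\sqrt s.$$

So $\mu$ stays bounded away from zero as $k\to\infty$.

Pass to a subsequence along which $\mathsf X$, $\mathsf Y/\mu$, all $b_\ell$ and all $\sigma_\ell^2\tau_\ell/\mu$ converge. Let $\Lambda$ be the nonempty set of layers for which the last limit is positive. For $\ell\in\Lambda$ we may also assume that the isometries $A_\ell\mathsf X/\sigma_\ell$ and $C_\ell\mathsf Y/\tau_\ell$ converge.

Restrict (A.2) through $\mathsf X$ and $\mathsf Y$, divide by $\mu$, and take the limit. The layers outside $\Lambda$ vanish, and we obtain

$$\sum_{\ell\in\Lambda}\bar C_\ell^\top T_\ell(\bar b_\ell)[\bar A_\ell v]=\bar{\mathsf Y}^\top\mathrm{Sq}(\bar{\mathsf X}v)\qquad\text{for all }v\in\mathbb R^t.\tag{A.3}$$

The positive scalar limits have been absorbed into $\bar C_\ell$. Every $\bar A_\ell,\bar C_\ell\in\mathbb R^{n\times t}$ has rank $t$.

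### A.4 The identity is almost surely impossible

**Lemma A.3.** *Fix nonzero pairs $(\xi_a,\zeta_a)$, $a\le D$, and a quadratic map $R:\mathbb R^t\to\mathbb R^t$. For $\alpha_a,\beta_a\in\mathbb R^t$, put*
$$q_a(v)=(\alpha_a\cdot v)(\xi_a\beta_a\cdot v+\zeta_a\alpha_a\cdot v).$$
*The set of $(\alpha_a,\beta_a,\delta_a)_{a\le D}\in\mathbb R^{3tD}$ with $\sum_a\delta_aq_a=R$ has codimension at least $D(t-\sqrt{2D})$.*

*Proof.* Let $W$ be a space of quadratic forms with $\dim W\le D$. We first show that $Z=\{(\alpha_a,\beta_a):q_a\in W\}$ has dimension at most $t+\sqrt{2D}$.

Suppose that $\dim Z=t+j$ with $j>0$. Some projection of $Z$ to $t+j$ coordinates has interior. There is a set $I$ of $j$ indices for which both the $\alpha$-coordinate and the $\beta$-coordinate are among these.

The restriction of $q_a$ to $\mathbb R^I$ depends polynomially on those $2j$ coordinates alone. It lies in $W|_{\mathbb R^I}$ for an open set of their values, and hence for all values. The resulting forms include all products of two linear forms if $\xi_a\ne0$, and nonzero multiples of all squares if $\xi_a=0$. In either case they span all quadratic forms on $\mathbb R^I$. Thus $j(j+1)/2\le D$, so $j\le\sqrt{2D}$.

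Now cover the solution set by pieces indexed by $B\subset\{1,\dots,D\}$, on which $(q_a)_{a\in B}$ is a basis for the span of all the $q_a$. On one piece:

- the pairs $(\alpha_a,\beta_a)$ with $a\in B$ contribute dimension at most $2t|B|$;
- given these, each other pair contributes at most $t+\sqrt{2D}$;
- given all pairs, the $\delta_a$ satisfy a linear system of rank $t|B|$, and contribute at most $t(D-|B|)$.

The total is at most $D(2t+\sqrt{2D})$. ∎

**Lemma A.4.** *Almost surely, every layer has at least $r-(\rho_*-2)n$ live neurons at every $b\in\mathbb R^n$.*

*Proof.* For the bilinear gate, $\xi_a=1$. For SwiGLU,

$$\phi'(z)=\frac{e^z(1+z+e^z)}{(1+e^z)^2}.$$

This has exactly one zero $z_0$, which is simple and nonzero. So a neuron fails to be live exactly when $g_a\cdot b=z_0$ and $u_a\cdot b=0$. For any set of more than $n/2$ neurons, this is a Gaussian system of more than $n$ equations in $n$ unknowns, with a fixed nonzero right side. Almost surely it has no solution. ∎

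Fix a nonempty $\Lambda$. In (A.3), treat the coefficients $(\xi_a,\zeta_a)$ as free parameters, subject only to the count in Lemma A.4. This enlarges the set of solutions and makes it semialgebraic. The parameters

$$\theta=\big((\bar A_\ell,\bar C_\ell,\xi_\ell,\zeta_\ell)_{\ell\in\Lambda},\ \bar{\mathsf X},\ \bar{\mathsf Y}\big)$$

range over a set of dimension at most $|\Lambda|(2nt+2r+2st)$.

For fixed $\theta$, the linear map

$$(g_a,u_a,d_a)\mapsto(\bar A_\ell^\top g_a,\ \bar A_\ell^\top u_a,\ \bar C_\ell^\top d_a)$$

is onto for each neuron of each layer in $\Lambda$. The number $D$ of live neurons in these layers lies between $|\Lambda|(2n+\Delta)$ and $rL$. Also $t>\sqrt{2rL}$. By Lemma A.3, the frozen weights satisfying (A.3) for this $\theta$ have codimension at least

$$|\Lambda|(2n+\Delta)(t-\sqrt{2rL}).$$

This exceeds the dimension of the parameter set. Indeed, using $2n+\Delta\le r$ and $s\le\Delta/4$,

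$$(2n+\Delta)(t-\sqrt{2rL})-(2nt+2r+2st)\ \ge\ \tfrac12\Delta t-r\sqrt{2rL}-2r\ >\ 0,$$

because $\frac12\Delta t\ge4r\sqrt{rL}$.

So the frozen weights admitting any solution $\theta$ form a null set. A finite union over $\Lambda$ shows that (A.3) almost surely has no solution. This null set does not depend on the bound on the gains. ∎

## B Proof of Theorem 4.2

**Tools.** Setting value matrices and gains to zero switches off unwanted sublayers. So here and in Appendix C we use only the first MLP. The following observations recur.

*Rescaling.* Suppose that a network, or a uniform limit of networks, satisfies $G(x)=G(0)+Q(x)+O(|x|^3)$ with $Q$ quadratic. Then $(G(\varepsilon x)-G(0))/\varepsilon^2\to Q$ uniformly. So $Q$ is a limit of networks with the same gains.

*Genericity.* Vectors that depend polynomially on the $d_a$ are almost surely independent if they are independent for one choice of the $d_a$.

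*Expansion.* Let the columns of $A$ be orthogonal to $b\neq0$. Use the state $b+Ax$ and the scalar gain $\sqrt{|b|^2/n+\epsilon_0}$. The MLP input is then

$$(b+Ax)\big(1-\omega|Ax|^2+O(|x|^4)\big),\qquad\omega=\frac1{2(|b|^2+n\epsilon_0)}.$$

With $J=\sum_ad_a\nabla f_a(b)^\top$, the state after the MLP is

$$G(x)=G(0)+(I+J)Ax+T(b)[Ax]-\omega|Ax|^2Jb+O(|x|^3).\tag{B.1}$$

**The trained baseline.** Use unit gains and the state $(x,1)\in\mathbb R^n$. Set $g_a=u_a=e_a$ and $d_a=Be_a$ for $a<n$, and set the other $d_a$ to zero. Read the first $n-1$ coordinates and divide by $B$. As $B\to\infty$, the output tends to $c\,\mathrm{Sq}(x)+O(|x|^3)$ with $c\ne0$. Rescaling gives capacity at least $n-1$.

**The square-root term.** Let $s=\lfloor\sqrt{2n}-3/2\rfloor$, so that $s(s+3)/2\le n$. Fix $b\ne0$ and an injective $A$ with columns orthogonal to $b$, and use unit gains.

The Hessian at zero of $x\mapsto f_a(N(b+Ax))$ is analytic in $(g_a,u_a)$. For $g_a,u_a\perp b$, it is a fixed nonzero multiple of the form $(g_a\cdot Ax)(u_a\cdot Ax)$, and these forms span all quadratic forms. So this Hessian almost surely avoids any given proper subspace. By induction, the Hessians of the first $s(s+1)/2$ neurons almost surely form a basis.

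Consider the $s(s+3)/2$ first and second partial derivatives at zero of the state after the MLP. They are independent if those first $s(s+1)/2$ vectors $d_a$ and the columns of $A$ are jointly independent, and all other $d_a$ vanish. By genericity they are almost surely independent.

A linear readout can therefore send the first derivatives to zero and the second derivatives to those of $\mathrm{Sq}$. Rescaling finishes this case.

**The linear term.** Let $s=\lfloor(\rho_*n-r)/3\rfloor-1$, and assume $s\ge1$. Partition the neurons into sets $P,S_{\rm in},S_{\rm out},S_0$ with

$$|P|=s,\qquad1\le|S_{\rm in}|\le n-2s-1,\qquad|S_{\rm out}|\le n-2s-1,\qquad|S_0|\le(\rho_*-2)n.$$

This is possible because $2s\le n-2$, $r\ge s+1$, and $r\le2n+\lfloor(\rho_*-2)n\rfloor-3s-2$.

*Operating point.* Using only the neurons of $S_0$, choose $b\ne0$ with $g_a\cdot b=z_0$ and $u_a\cdot b=0$ for $a\in S_0$. If $S_0$ is empty, fix any $b\ne0$. Almost surely $\xi_a\ne0$ for $a\in P$.

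*Input map.* Identify $P$ with $\{1,\dots,s\}$ and choose $A$ with

$$A^\top g_a=A^\top(\xi_au_a+\zeta_ag_a)=e_a\ \ (a\in P),\qquad A^\top g_a=0\ \ (a\in S_{\rm in}),\qquad A^\top b=0.$$

These conditions involve at most $n$ vectors, which are almost surely independent. By (A.1),

$$T(b)[Ax]\equiv\sum_{a\in P}d_ax_a^2\quad\text{modulo }\operatorname{span}\{d_a:a\in S_{\rm out}\}.$$

*Readout.* We claim that the following at most $n$ vectors are almost surely independent: the $d_a$ for $a\in P\cup S_{\rm out}$, the columns of $(I+J)A$, and $Jb$.

Pick $a_0\in S_{\rm in}$. Almost surely $\nabla f_{a_0}(b)\cdot b\ne0$. Take the $d_a$ with $a\in P\cup S_{\rm out}\cup\{a_0\}$ and the columns of $A$ to be jointly independent, and set the other $d_a$ to zero. The claim holds for this choice. Since $A$ and $b$ do not depend on the $d_a$, genericity proves it.

Choose a readout that sends $d_a$ to $e_a$ for $a\in P$, and the other listed vectors to zero. By (B.1), the output is a constant plus $\mathrm{Sq}(x)+O(|x|^3)$. Rescaling leaves the gain fixed and completes the proof. ∎

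## C Proof of Theorem 4.3

Let $s=\lfloor n/3\rfloor$ and $P=\{1,\dots,s\}$. Using only the neurons in $P$, choose $b_0$ and $A$ with

$$g_a\cdot b_0=0,\qquad u_a\cdot b_0=1,\qquad A^\top g_a=e_a\quad(a\in P),\qquad A^\top b_0=0.$$

Almost surely $g_a\cdot b_0\ne0$ for all of the $r-s\ge2s$ other neurons. Choose $\theta\in\{\pm1\}$ so that the set $S=\{a\notin P:\theta g_a\cdot b_0>0\}$ has at least $s$ elements.

Use (B.1) with $b=\theta Bb_0$, and let $B\to\infty$. The function $\phi'$ is bounded, $\phi''$ vanishes at infinity, and $\phi''(0)=1/2$. Also $\omega Jb=O(1)$. Hence

$$\frac1B\Big(T(b)[Ax]-\omega|Ax|^2Jb\Big)\to\frac\theta4\sum_{a\in P}d_ax_a^2 .$$

For the linear term,

$$\frac1B(I+J)A\to\frac\theta2\sum_{a\in P}d_ae_a^\top+\theta\sum_{a\in S}d_ak_a^\top,\qquad k_a=(u_a\cdot b_0)A^\top g_a+(g_a\cdot b_0)A^\top u_a .$$

The matrix $[A,b_0]$ has full column rank. So, given the neurons in $P$, the vectors $k_a$ for $a\notin P$ are independent random vectors with densities on $\mathbb R^s$. Almost surely any $s$ of them are linearly independent. By genericity, the vectors $(d_a)_{a\in P}$ and the columns of the last limit are almost surely independent.

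For large $B$, the pseudoinverse therefore gives matrices $U_B$, convergent as $B\to\infty$, such that $U_Bd_a=4\theta e_a$ for $a\in P$ and $U_B(I+J)A=0$.

With readout $U_B/B$, the linear term vanishes and the quadratic term tends to $\mathrm{Sq}$. Apply rescaling for each $B$, and then let $B\to\infty$. ∎

## D Proof of Theorem 4.4

**Each component alone.** Without attention, the last position sees only its own input, so Theorem 4.1 applies with $m=1$.

Without MLPs, apply the count of Section A.2 at all $m$ positions. Every Hessian is $\kappa$-thin with $\kappa=2Lm+2LHm(m-1)\le2LHm^2$. Lemma A.1 still applies, and with Lemma A.2 it gives $s\le2\kappa$.

**Choosing the box.** Let $s=\lfloor n/(2k)\rfloor$ and $P=\{1,\dots,s\}$. Split the other neurons of the first MLP into groups $S_1,\dots,S_k$, each of size at most $(n-2s-k-1)/2$. This is possible for large $n$, because

$$\tfrac k2(n-2s-k-2)\ge\rho n-\tfrac12k(k+2)\ge r-s.$$

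Let $\mathcal R=\{g_a,u_a:a\in P\}$, and choose $v_0\ne0$ orthogonal to $\mathcal R$. For $j=1,\dots,k$, choose $v_j$ such that:

- $g_a\cdot v_j=1$ and $u_a\cdot v_j=0$ for $a\in P$;
- $g_a\cdot v_j=u_a\cdot v_j=0$ for $a\in S_j$;
- $v_j$ is orthogonal to $v_0,\dots,v_{j-1}$.

We maintain that $\mathcal R,v_0,\dots,v_j$ are independent and depend only on the input weights of $P,S_1,\dots,S_j$. At step $j$ the conditions then involve at most $n-1$ vectors, which are almost surely independent. So there is a solution outside their span, and we take such a solution.

Next choose $A$ with columns orthogonal to $v_0,\dots,v_k$ and with $A^\top g_a=A^\top u_a=e_a$ for $a\in P$. For $\sigma\in\{\pm1\}^k$ and small $\tau>0$, put

$$y_\sigma(x)=v_0+\tau\sum_{j=1}^k\sigma_jv_j+Ax,\qquad z_\sigma(x)=\lambda(x)\,y_\sigma(x),\qquad\lambda(x)=\frac{\sqrt n}{|y_\sigma(x)|}.$$

By orthogonality, $\lambda$ does not depend on $\sigma$.

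**Cancellation.** Write $\chi(\sigma)=\prod_j\sigma_j$. For $a\in S_j$, the value $f_a(z_\sigma)$ does not depend on $\sigma_j$. Hence $\sum_\sigma\chi(\sigma)f_a(z_\sigma)=0$.

For $a\in P$, the same sum equals $\lambda x_a\Phi(\lambda,x_a)$, where

$$\Phi(\lambda,u)=\sum_\sigma\chi(\sigma)\,\phi\Big(\lambda u+\lambda\tau\sum_j\sigma_j\Big).$$

We have $\phi(z)=\frac z2+\frac z2\tanh\frac z2$, a linear function plus an even one. Since $k\ge3$ is odd, $\Phi(\lambda,0)=0$ for all $\lambda$. Moreover,

$$\partial_u\Phi(\lambda,0)=\lambda(2\lambda\tau)^k\big(\phi^{(k+1)}(0)+O(\tau)\big).$$

All odd Taylor coefficients of $\tanh$ are nonzero, so $\phi^{(k+1)}(0)\ne0$. As $\tau\to0$, the value $\lambda(0)$ tends to $\sqrt n/|v_0|$. Fixing a small $\tau$, we get a constant $c\ne0$ with

$$\sum_\sigma\chi(\sigma)\,\mathrm{MLP}_1(z_\sigma(x))=c\sum_{a\in P}d_ax_a^2+O(|x|^3).\tag{D.1}$$

**Implementation.** Index the $m$ positions by $\sigma$. Choose orthonormal tags $w_\sigma$ orthogonal to $v_0,\dots,v_k$ and to the columns of $A$. For large $n$, there is almost surely a matrix $V$ that annihilates all these vectors and satisfies $Vd_a=e_a$ for $a\in P$.

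Start position $\sigma$ at $\Omega(y_\sigma(x)+\eta w_\sigma)$, and set the first block's value matrices to zero. Let $h_\sigma$ be the state after the first MLP. Put $\lambda_\eta=\sqrt n/|y_\sigma+\eta w_\sigma|$, which again does not depend on $\sigma$. The MLP output is bounded, so as $\Omega\to\infty$,

$$N(h_\sigma)\to\lambda_\eta(y_\sigma+\eta w_\sigma),\qquad\Omega VN(h_\sigma)\to\lambda_\eta V\,\mathrm{MLP}_1\big(\lambda_\eta(y_\sigma+\eta w_\sigma)\big).$$

In this limit, the tags let us prescribe the last query and every key in the second block, up to the common factor $\lambda_\eta$. Any rotary rotation can be undone in the prescription.

Take two disjoint groups of $\lfloor H/2\rfloor$ heads. Each group has at least $n/3\ge s$ value coordinates. Give the first group logits $\beta\lambda_\eta^2\chi(\sigma)$ and the second their negatives. As $\beta\to\infty$, the groups average uniformly over $\chi=1$ and $\chi=-1$ respectively.

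Give both groups the values $\Omega^3VN(h_\sigma)$, and read out $\Omega^{-2}$ times the difference of their outputs. The earlier residual state is $O(\Omega)$ and the second MLP's output is bounded, so neither contributes in the limit.

Let $\Omega\to\infty$, then $\beta\to\infty$, then $\eta\to0$. Each limit is uniform on the cube, and by (D.1) the result is

$$\frac2m\lambda(x)\,V\sum_\sigma\chi(\sigma)\,\mathrm{MLP}_1(z_\sigma(x))=c'\,\mathrm{Sq}(x)+O(|x|^3),\qquad c'\ne0.$$

All gains equal one. Rescaling completes the proof. ∎

## E Proof of Theorem 5.1

Write $r=\rho n$. The subrank is at most the border subrank, which is at most $n$.

**Constructions.** For $\rho<3$, let $s=\lfloor(3n-r)/2\rfloor$. Keep $s$ terms, and split the rest into three groups of size at most $n-s$. Choose $A,B,C$ to send the kept vectors $g_a,u_a,d_a$ to the standard basis, and to annihilate one group each. This shows that the subrank is at least $s$.

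For any $\rho\ge1$, let $s=\lfloor\sqrt n\rfloor$ and fix injective $A,B$. The forms $(g_a\cdot Av)(u_a\cdot Bw)$ almost surely span all bilinear forms on $\mathbb R^s\times\mathbb R^s$. By genericity, the $s^2\le n$ vectors $T(Ae_i,Be_j)$ are independent. A suitable $C$ then gives subrank at least $s$.

**Upper bound.** For $\rho>3$, put

$$\Delta=r-3n,\qquad t=\lceil4r^{3/2}/\Delta\rceil,\qquad K=4(t-1)+1,\qquad s=5K=O_\rho(\sqrt n).$$

If $s>\Delta/4$, the trivial bound $n$ suffices. Otherwise, suppose that the border subrank is at least $s$. Setting $w=v$ gives a sequence of maps $C^\top T(Av,Bv)$ converging to $\mathrm{Sq}(v)$.

Run Section A.3 with $\kappa=0$ and the three forms $|Ax|^2$, $|Bx|^2$ and $|Cy|^2$. Each earlier pair now imposes two conditions on $x$ and one on $y$, so Lemma A.2 applies because $5(K-1)<s$. Tverberg's theorem is used in $\mathbb R^3$. Let $\mu$ be the product of the three resulting scales. As before, a weight $\lambda_j\ge1/K$ shows that $\mu$ stays bounded away from zero. The limit is

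$$\sum_{a=1}^r(\bar C^\top d_a)(g_a\cdot\bar Av)(u_a\cdot\bar Bv)=\bar{\mathsf Y}^\top\mathrm{Sq}(\bar{\mathsf X}v),$$

with $\bar A,\bar B,\bar C$ of rank $t$.

This identity has $3nt+2st$ parameters. For each value of them, Lemma A.3 with $(\xi_a,\zeta_a)=(1,0)$ shows that the weights satisfying it have codimension at least $r(t-\sqrt{2r})$. The codimension exceeds the number of parameters by at least

$$\tfrac12\Delta t-\sqrt2\,r^{3/2}>0.$$

So the identity almost surely has no solution, and the border subrank is less than $s$. ∎
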